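# Inadmissibility as Self-Improvement: The Converse of Eaton's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a Bayesian procedure be improved at every parameter value without new data? Eaton (1992) attached a Markov chain to each improper prior and proved that recurrence implies *strong admissibility*, meaning that the posterior mean of every bounded function is admissible. We show that the converse is false, and we determine what recurrence does characterize. The chain is transient exactly when the posterior can be improved in a tempered description-length sense. For the flat prior in the $d$-dimensional Student location model with $\alpha\in(0,\infty]$ degrees of freedom, strong admissibility holds if and only if $d\le\min(2\alpha,2)$, whereas recurrence holds if and only if $d\le\min(\alpha,2)$. The bivariate Cauchy model is therefore a counterexample. In the normal model the two conditions agree: from dimension three on, the Stein effect already occurs for a single bounded real parameter.

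## 1 Introduction

Some procedures derived from improper priors can be beaten everywhere. The best-known case is the flat-prior estimate of a normal mean in three dimensions (James & Stein, 1961). The better estimator uses no extra observations, so the defect must be visible in the model and the posterior alone. How can it be detected?

We phrase this question in terms of the account of self-improvement given by Qiu et al. (2026). In that account, conditionals that obey a chain rule define one joint law. Its logarithm, the *coherence*, is a negated description length, and a learner that resamples its own answers is running a Gibbs sampler for this law. A statistical model and its formal posterior obey the same chain rule, with a joint law of infinite mass.

**The Problem (Necessity of Recurrence).** Draw data from the current parameter, draw a new parameter from the posterior, and repeat. Eaton (1992) proved that if this chain is recurrent, then the posterior mean of every bounded function is admissible under squared error. To our knowledge it has remained open whether the implication can be reversed.

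**The Solution (Scoring by Coherence).** We first score the whole posterior by the description length it assigns to the true parameter. For a tempered form of this score, the converse holds in every model. Squared error for a bounded function detects only some of these improvements. We measure the difference exactly in the Student and normal location families.

**The Algorithm (Gibbs Reweighting).** When the chain is transient, it supplies the improvement itself. Each parameter is reweighted by the probability that the sampler, started there, ever reaches a fixed reference set.

**Contributions.** There are three results.

1. Recurrence is equivalent to the absence of a tempered coherence improvement, in every model (Theorem 4.1).
2. Strong admissibility does not imply recurrence. We find its exact range for the flat prior in all Student location models, boundary cases included (Theorem 5.1).
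3. In the normal model with $d\ge3$, some bounded continuous real function has an inadmissible flat-prior posterior mean (Proposition 5.6).

## 2 Related Works

**Admissibility and Recurrence.** Brown (1971) characterized admissible estimators of a normal mean, under regularity conditions, by recurrence of a diffusion. Johnstone (1984) developed a Poisson analogue. Each result concerns one model and one estimand. The closest earlier work is Eaton (1992), surveyed in Eaton (2004). It covers all models and all bounded estimands, but in one direction only. Hobert & Robert (1999) studied the companion chain on the sample space, and Eaton et al. (2007; 2008) verified recurrence for further priors. We know of no earlier counterexample to the converse, although the elementary Example 5.3 may have been noticed before.

**Location Families.** Admissibility of the best invariant estimator of the location itself is classical (James & Stein, 1961; Brown, 1966). Berger (1976) showed that estimators of a single coordinate can be inadmissible in the presence of nuisance coordinates. These estimands are unbounded. For bounded estimands, Eaton's theorem applies when the associated random walk is recurrent. Theorem 5.1 decides every transient case in the Student and normal families.

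**Logarithmic Loss and Self-Improvement.** Superharmonic priors improve point estimates (Stein, 1981) and predictive densities (Komaki, 2001; George et al., 2006). One direction of Theorem 4.1 is a discrete-time form of that idea. Our tempered comparison has the form of the central condition of van Erven et al. (2015). From Qiu et al. (2026), who also pair a self-resampling chain with a description-length score, we take the language of coherence and self-improvement. None of their theorems is used in our proofs.

## 3 Defining Improvement

### 3.1 The Estimation Problem

Let $\Theta$ and $\mathcal X$ be Polish spaces, $P(dx\mid\theta)$ a model, and $\nu$ a $\sigma$-finite prior whose marginal $M=\nu P$ is $\sigma$-finite. A formal posterior $Q$ is a probability kernel satisfying the chain rule

$$\mu(d\theta,dx):=\nu(d\theta)P(dx\mid\theta)=M(dx)Q(d\theta\mid x).$$

We write $Pg(\theta)=\mathrm E_\theta\, g(X)$ and $Qh(x)=\int h(\theta)\,Q(d\theta\mid x)$.

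For a bounded measurable target $\varphi$, the posterior mean is $\delta=Q\varphi$. Replacing $\delta$ by $\delta+g$ lowers the squared-error risk at $\theta$ by

$$2L(g,\varphi)(\theta)-P(g^2)(\theta),\qquad L(g,\varphi):=\varphi\,Pg-P(g\,Q\varphi).\tag{1}$$

**Definition 3.1 (Strong Admissibility).** An estimator *dominates* $\delta$ if its risk is no larger at every $\theta$ and is smaller on a set of positive $\nu$-measure. The prior is *strongly admissible* if $Q\varphi$ is undominated for every bounded measurable $\varphi:\Theta\to\mathbb R$.

### 3.2 Formal Posteriors as Learning Systems

**Definition 3.2 (Eaton's Chain).** Given $\theta_n$, draw $x_n\sim P(\cdot\mid\theta_n)$ and then $\theta_{n+1}\sim Q(\cdot\mid x_n)$. The chain is *recurrent* if, whenever $0<\nu(C)<\infty$, it returns to $C$ almost surely from $\nu$-almost every point of $C$. Otherwise we call it *transient*.

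This is the two-coordinate Gibbs sampler for $\mu$. Its transition operator is $PQ$, and it preserves $\nu$.

**Definition 3.3 (Tempered Coherence Improvement).** A *revision* is a kernel $r(\theta,x)Q(d\theta\mid x)$, where $r>0$ is measurable and $\int r(\theta,x)\,Q(d\theta\mid x)=1$ for all $x$. For $\beta\in(0,1]$, it is a *$\beta$-improvement* if $r$ is not $\mu$-almost everywhere equal to $1$ and

$$\mathrm E_\theta\big[r(\theta,X)^{-\beta}\big]\le1\quad\text{for every }\theta.$$

A revision shortens the description of the true parameter by $\log_2r$ bits. We have $\beta\ln r\ge1-r^{-\beta}$, with equality only at $r=1$. So a $\beta$-improvement has nonnegative expected saving at every $\theta$, and positive expected saving on a set of positive measure. By Markov's inequality, it loses $t$ or more bits with probability at most $2^{-\beta t}$.

**Example 3.4 (Student Location Models).** Let $X=\theta+Z$ in $\mathbb R^d$, and let $\nu$ be Lebesgue measure. Write $\langle z\rangle=(1+|z|^2)^{1/2}$. For $0<\alpha<\infty$, let $Z$ have density

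$$f(z)=\kappa\,\langle z\rangle^{-d-\alpha}.$$

The case $\alpha=1$ is the Cauchy model. For $\alpha=\infty$, let $Z$ be standard normal. Both $P$ and $Q$ act as convolution with $f$, which we denote by $K$. Eaton's chain is the random walk with step $Z+Z'$, where $Z'$ is an independent copy of $Z$.

## 4 An Algorithm for Improving the Posterior

### 4.1 Gibbs Reweighting

**Algorithm 1 (Gibbs Reweighting).**
*Input:* kernels $P,Q$, an observation $x$, and a set $C$ with $0<\nu(C)<\infty$.

1. Draw $\theta_0\sim Q(\cdot\mid x)$ and run Eaton's chain from it.
2. If $\theta_n\in C$ for some $n\ge0$, output $\theta_0$.
3. Otherwise, toss a fair coin and either output $\theta_0$ or restart.

The procedure is idealized, since step 2 inspects an infinite trajectory. Its output law is the revision

$$r(\theta,x)=\frac{u(\theta)}{Qu(x)},\qquad u(\theta)=1+\Pr\nolimits_\theta[\theta_n\in C\text{ for some }n\ge0].\tag{2}$$

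**Theorem 4.1 (Transience Is Improvability).** *Fix any $\beta\in(0,1]$. The following are equivalent.*

1. *Eaton's chain is transient.*
2. *For some $C$, the revision (2) is a $1$-improvement.*
3. *The posterior has a $\beta$-improvement.*

*Proof.* See Appendix B. ∎

### 4.2 Reduction from Squared Error

Eaton's theorem for bounded estimands follows from Theorem 4.1. Suppose $|\varphi|\le1$ and $\delta+g$ dominates $\delta$. After clipping the estimator to $[-1,1]$, we may assume $|g|\le2$. Put $y=g(x)(\varphi(\theta)-\delta(x))/16$ and $r=1+y$.

This is a revision with $|y|\le1/4$. Domination gives $\mathrm E_\theta y\ge P(g^2)/32$, strictly on a set of positive measure. Also $\mathrm E_\theta y^2\le P(g^2)/64$. Since $1/r\le1-y+2y^2$, the revision is a $1$-improvement, and the chain is transient.

Squared error thus produces only revisions of a special form. The converse asks whether one of them must succeed whenever some revision does.

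## 5 Optimality of the Flat Prior

**Theorem 5.1 (Exact Range of Strong Admissibility).** *In Example 3.4, the flat prior is strongly admissible if and only if*

$$d\le\min(2\alpha,2).$$

*Eaton's chain is recurrent if and only if $d\le\min(\alpha,2)$. Hence the converse of Eaton's theorem fails for $d=1$ with $\frac12\le\alpha<1$, and for $d=2$ with $1\le\alpha<2$.*

### 5.1 Admissibility Without Recurrence

We use a version of the method of Blyth (1951) in which the excess Bayes risk need only stay bounded. For $h>0$, define

$$C_h=Q(h\varphi)-Qh\,Q\varphi,\qquad B(h)=\int\frac{|C_h|^2}{Qh}\,dM.$$

**Lemma 5.2 (Bounded Excess Risk Suffices).** *Let $\varphi$ be bounded with values in $\mathbb R^m$. Suppose that $h_n\in L^1(\nu)$, $0<h_n\le1$, $h_n\to1$ pointwise, and $\sup_nB(h_n)<\infty$. Then any estimator whose risk is nowhere larger than that of $Q\varphi$ equals $Q\varphi$ $M$-almost everywhere.*

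*Proof.* See Appendix C. ∎

**Example 5.3 (Rare Miscounts).** Let $\Theta=\mathcal X=\{1,2,\dots\}$ and $\nu(\theta)=\theta^3$. The observation is $\theta+1$ with probability $1/(\theta+1)$, and $\theta$ otherwise. Then $M(x)\asymp x^3$. For $x\ge2$, the posterior puts mass $p_x\asymp1/x$ on $x-1$ and mass $1-p_x\asymp1$ on $x$.

Eaton's chain is a birth-and-death chain with conductances $M(x)p_x(1-p_x)\asymp x^2$. Their reciprocals are summable, so it is transient. On the other hand,

$$C_h(x)=p_x(1-p_x)\big(h(x)-h(x-1)\big)\big(\varphi(x)-\varphi(x-1)\big).$$

For $h(\theta)=(1+\theta/R)^{-5}$ with $R\ge1$, this gives $B(h)\lesssim R^{-2}\sum_xx\,h(x)\lesssim1$. The prior is strongly admissible by Lemma 5.2.

In this example, a posterior event of probability $p$ enters the conductance at order $p$ but enters $B$ at order $p^2$. The long jumps of a heavy-tailed location model behave in the same way, which is why $2\alpha$ replaces $\alpha$ in Theorem 5.1.

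**Proposition 5.4 (Admissible Range).** *In Example 3.4, if $d\le\min(2\alpha,2)$, then $K\varphi$ is admissible for every bounded measurable $\varphi:\mathbb R^d\to\mathbb R^m$ and every $m$.*

*Proof.* See Appendix C. ∎

### 5.2 Inadmissibility for One Bounded Target

**Proposition 5.5 (Heavy Tails).** *If $\alpha\le1$ and $d>2\alpha$, there is a bounded continuous real $\varphi$ and an estimator with smaller risk than $K\varphi$ at every $\theta$.*

*Proof.* See Appendix D. ∎

**Proposition 5.6 (A Bounded Scalar Stein Effect).** *The same conclusion holds if $1<\alpha\le\infty$ and $d\ge3$.*

*Proof.* See Appendix E. ∎

The second construction is the harder one. Reweighting by a superharmonic function $u$ shifts the posterior along the vector field $\nabla\log u$, and we must reproduce this field with a scalar target and a scalar correction. We let both oscillate, and encode the field in the correlations between their oscillations.

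*Proof of Theorem 5.1.* Propositions 5.4–5.6 give the first assertion. The second is classical. Let $F(|\xi|)$ be the characteristic function of $Z$. By Chung & Fuchs (1951), the walk, whose steps have a positive density, is recurrent exactly when

$$\int_{|\xi|<1}\frac{d\xi}{1-F(|\xi|)^2}=\infty.$$

As $t\to0$, the quantity $1-F(t)$ has order $t^\alpha$ for $\alpha<2$, order $t^2\log(1/t)$ for $\alpha=2$, and order $t^2$ for $\alpha>2$. So the integral diverges exactly when $d\le\min(\alpha,2)$. ∎

## 6 Conclusion

Recurrence of Eaton's chain is not necessary for strong admissibility. It is necessary and sufficient for the posterior to admit no tempered coherence improvement. Under the flat prior, the two notions of optimality separate for the bivariate Cauchy model and coincide for the normal model.

### Limitations and Future Work

Theorem 4.1 is general, but Theorem 5.1 concerns only the flat prior. We do not know whether strong admissibility and recurrence coincide for every prior in the normal model. The target in Proposition 5.6 is highly oscillatory, and we make no claim that the gain is of practical size.

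## A Frequently Asked Questions

**Would vector-valued targets restore the converse?**

No. Example 5.3 and Proposition 5.4 apply to bounded targets of every finite dimension.

**Does Proposition 5.6 conflict with the admissibility of $X_1$ for $\theta_1$ in the normal model?**

No. That target depends on one coordinate of the parameter. Ours takes real values but depends on three coordinates.

**Does Theorem 4.1 rule out self-improvement under a proper prior?**

It rules out improvement at every parameter simultaneously, since the chain is then recurrent. Gains at a particular ground truth, such as those studied by Qiu et al. (2026), remain possible.

## B Proof That Transience Is Improvability

**(1 ⇒ 2).** Choose $C$ witnessing transience, and let $u$ be as in (2). Then

$$PQu(\theta)=1+\Pr\nolimits_\theta[\theta_n\in C\text{ for some }n\ge1]\le u(\theta),$$

with strict inequality on a subset of $C$ of positive measure. Thus $\mathrm E_\theta[1/r]=PQu(\theta)/u(\theta)\le1$. Strictness on that subset shows that $r$ is not almost everywhere $1$.

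**(2 ⇒ 3).** Jensen's inequality gives $\mathrm E_\theta[r^{-\beta}]\le(\mathrm E_\theta[r^{-1}])^\beta\le1$.

**(3 ⇒ 1).** Assume the chain is recurrent, and let $r$ be a revision with $\mathrm E_\theta[r^{-\beta}]\le1$ for all $\theta$. We show that $r=1$ almost everywhere.

Put $s=r^{-\beta}$. The conditional mean of $s$ given $\theta$ is at most $1$. By Jensen's inequality, so is the conditional mean of $1/s$ given $x$. Expanding the square therefore gives, for $h\in L^2(\nu)$,

$$\int\Big(h\sqrt s-\frac{Qh}{\sqrt s}\Big)^2d\mu\;\le\;\int(h-Qh)^2\,d\mu\;=\;\int h\,(h-PQh)\,d\nu.\tag{3}$$

Fix $C$ with $0<\nu(C)<\infty$, and let $\tau=\inf\{n\ge0:\theta_n\in C\}$. For $0<\lambda<1$, take $h(\theta)=\mathrm E_\theta\lambda^\tau$. We have $0\le h\le1$ and $h\le\sum_n\lambda^n(PQ)^n\mathbf 1_C$, so $h\in L^1(\nu)\cap L^2(\nu)$.

On $C$ we have $h=1$, and off $C$ we have $h=\lambda PQh\le PQh$. The right side of (3) is therefore at most $\int_C(1-PQh)\,d\nu$. By recurrence and dominated convergence, this tends to $0$ as $\lambda\uparrow1$.

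The middle term of (3) now shows that, along a subsequence, $Qh\to1$ $\mu$-almost everywhere on $C\times\mathcal X$. Fatou's lemma applied to the left side gives $s=1$ almost everywhere there. Countably many such sets $C$ cover $\Theta$, so $r=1$ almost everywhere. ∎

## C Proofs of Admissibility

### C.1 Proof of Lemma 5.2

Assume $|\varphi|\le1$, and let $\delta+g$ have risk nowhere larger than that of $\delta$. Both risks are at most $4$, so $P|g|^2\le16$. Integrating the risk inequality against $h_n\,d\nu$ gives

$$\int|g|^2\,Qh_n\,dM\le2\int g\cdot C_{h_n}\,dM.\tag{4}$$

The left side is finite, so Cauchy–Schwarz bounds it by $4B(h_n)$. Since $Qh_n\to1$, Fatou's lemma gives $g\in L^2(M)$.

The functions $C_{h_n}$ tend to $0$ pointwise. They are bounded in $L^2(M)$, because $Qh_n\le1$. Hence they tend to $0$ weakly, and the right side of (4) tends to $0$. A second use of Fatou's lemma gives $g=0$ almost everywhere. ∎

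### C.2 Proof of Proposition 5.4

The quantity $B$ is a sum over the coordinates of $\varphi$, so it suffices to bound it for real $\varphi$ with $|\varphi|\le1$. Put $a=\min(\alpha,1)$, so that $f(z)\lesssim\langle z\rangle^{-d-a}$. For $R\ge2$, let

$$h(x)=\langle x/R\rangle^{-d-a}.$$

We prove $B(h)\lesssim R^{d-2a}$, with constants depending only on $d$ and $\alpha$. Since $d\le2a$, Lemma 5.2 then applies as $R\to\infty$.

**Local comparison.** For $|z|\le R\langle x/R\rangle/2$, we have

$$h(x+z)\asymp h(x),\qquad|\nabla^jh(x+z)|\lesssim R^{-j}h(x)\quad(j=1,2).$$

In particular $Kh\gtrsim h$.

**Long jumps.** Splitting at $|Z|=R\langle x/R\rangle/2$ gives

$$\mathrm E\big[h(x+Z)+h(x);\,|Z|>R/2\big]\lesssim R^{-a}h(x)+\big(R\langle x/R\rangle\big)^{-d-a}\!\int h\;\lesssim\;R^{-a}h(x).$$

**Short jumps.** Write

$$C_h(x)=\mathrm E\big[(h(x+Z)-h(x))(\varphi(x+Z)-K\varphi(x))\big].$$

On $|Z|\le R/2$, expand $h$ to first order. The remainder contributes at most a constant times

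$$R^{-2}h(x)\,\mathrm E\big[|Z|^2;|Z|\le R/2\big]\lesssim R^{-a}h(x).$$

In the linear term, $K\varphi(x)$ drops out by symmetry. Therefore

$$|C_h(x)|\lesssim h(x)\big(R^{-a}+R^{-1}|T\varphi(x)|\big),\qquad T\varphi(x):=\mathrm E\big[Z\varphi(x+Z);\,|Z|\le R/2\big].\tag{5}$$

**The operator $T$.** Its norm on $L^2$ is $O(R^{1-a})$. For $\alpha\ne1$, this follows from Young's inequality and $\mathrm E[|Z|;|Z|\le R/2]\lesssim R^{1-a}$.

For $\alpha=1$ we need cancellation, as in the commutator estimate of Calderón (1965). The Fourier multiplier of $T$ is

$$i\kappa\int_{S^{d-1}}\omega\int_0^{R/2}\frac{t^d}{(1+t^2)^{(d+1)/2}}\,\sin(t\,\xi\cdot\omega)\,dt\,d\omega.$$

The fraction differs from $t^{-1}\mathbf 1_{t>1}$ by an integrable function. The integrals $\int_1^A t^{-1}\sin(\lambda t)\,dt$ are bounded uniformly in $A\ge1$ and $\lambda$. So the multiplier is bounded uniformly in $R$.

**Summation.** Tile $\mathbb R^d$ by cubes of side $R$. On each cube, $T\varphi$ depends only on the values of $\varphi$ in the concentric cube of side $2R$. The integral of $|T\varphi|^2$ over the cube is thus $O(R^{2-2a}R^d)$. Since $h$ varies by a bounded factor on each cube, (5) and $Kh\gtrsim h$ give

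$$B(h)\lesssim R^{-2a}\int h\lesssim R^{d-2a}.\qquad∎$$

## D Proof of Inadmissibility Under Heavy Tails

By (1), it suffices to find a bounded continuous $\varphi$, a bounded $g$ and $\varepsilon>0$ such that

$$L(g,\varphi)\ge\varepsilon K(g^2)>0\quad\text{everywhere}.\tag{6}$$

The estimator $K\varphi+\varepsilon g$ then lowers the risk by at least $\varepsilon^2K(g^2)$.

**Power functions.** Let $w_s(x)=\langle x\rangle^{-s}$ for $0<s<d$, and fix a unit vector $e$. As $|x|\to\infty$,

$$(K-1)w_s(x)=\big(\kappa\Lambda(s)+o(1)\big)|x|^{-s-\alpha},\qquad\Lambda(s)=\mathrm{p.v.}\!\int\frac{|y|^{-s}-1}{|y-e|^{d+\alpha}}\,dy.\tag{7}$$

To see this, take $x=te$ and put $\omega(y)=(t^{-2}+|y|^2)^{-s/2}$. Symmetry and scaling give

$$t^{s+\alpha}(K-1)w_s(te)=\frac\kappa2\int\frac{\omega(e+y)+\omega(e-y)-2\omega(e)}{(t^{-2}+|y|^2)^{(d+\alpha)/2}}\,dy.$$

Uniformly in $t\ge1$, the integrand is $O(|y|^{2-d-\alpha})$ near $0$, $O(|y\mp e|^{-s})$ near $\pm e$, and $O(|y|^{-d-\alpha})$ at infinity. Dominated convergence proves (7).

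Next, let $w$ be bounded with $w(x)=(A+o(1))|x|^{-s}$. Then

$$Kw(x)=(A+o(1))|x|^{-s}.\tag{8}$$

Indeed, for every $\eta>0$, the function $|w-Aw_s|$ is at most $\eta w_s$ plus a bounded function of compact support. The convolution of the latter with $f$ is $O(|x|^{-d-\alpha})$, so (8) follows from (7).

**The inequality at infinity.** Since $d>2\alpha$, we can choose $c>0$ such that $b=\alpha+c$ satisfies $2b<d$. Take $g=w_b$ and $\psi=w_c$. We have

$$L(g,\psi)=\psi\,(K-1)g-(K-1)(g\psi)-K\big(g\,(K-1)\psi\big).$$

As $b+c+\alpha=2b$, equations (7) and (8) give $L(g,\psi)(x)=(\kappa I+o(1))|x|^{-2b}$, where

$$I=\Lambda(b)-\Lambda(b+c)-\Lambda(c)=\mathrm{p.v.}\!\int\frac{(1+|y|^{-b})(1-|y|^{-c})}{|y-e|^{d+\alpha}}\,dy.$$

In the principal value we may delete $\{|y-e|^2<\eta^2|y|\}$ in place of $\{|y-e|<\eta\}$. The two sets differ in measure $O(\eta^{d+1})$, and the integrand on their difference is $O(\eta^{1-d-\alpha})$. The new set is invariant under the inversion $y\mapsto y/|y|^2$. Applying this inversion to the region $|y|<1$ yields

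$$I=\int_{|y|>1}\frac{(1+|y|^{-b})(1-|y|^{-c})(1-|y|^{2b-d})}{|y-e|^{d+\alpha}}\,dy>0.$$

By (8), $K(g^2)(x)=(1+o(1))|x|^{-2b}$. Hence there are $r_0$ and $\varepsilon_0>0$ with $L(g,\psi)\ge\varepsilon_0K(g^2)$ on $|x|\ge r_0$.

**Truncation.** Let $t_0=(1+r_0^2)^{-c/2}$ and $\varphi=\min(\psi,t_0)$. Outside the ball of radius $r_0$ we have $\varphi=\psi$. Since $\varphi\le\psi$ everywhere and $g>0$, it follows that $L(g,\varphi)\ge L(g,\psi)$ there.

On the closed ball, $L(g,\varphi)=K\big(g\,(t_0-K\varphi)\big)$. This function is continuous and strictly positive, so it has a positive minimum on the ball. Thus (6) holds for small $\varepsilon$. ∎

## E Proof of the Bounded Scalar Stein Effect

The first three coordinates of $Z$ follow the three-dimensional law with the same $\alpha$. By using functions of those coordinates only, we may assume $d=3$. We again establish (6).

The method is a two-scale expansion of the kind used in homogenization (Bensoussan et al., 1978). Reading $L$ as the divergence of a flow is modeled on the transience criterion of Lyons (1983).

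Since $\alpha>1$, we have $\mathrm E|Z|<\infty$ and $f(z)=o(|z|^{-4})$. The radial characteristic function $F$ is positive, has $F'<0$ on $(0,\infty)$, and tends to $0$. As $k\to\infty$,

$$\frac{F(\sqrt2k)}{F(k)}\to0,\qquad\frac{F(2k)}{F(k)^2}\to0,\qquad\frac{F'(2k)}{F(k)F'(k)}\to0.\tag{9}$$

For the normal law, this follows from $F(k)=e^{-k^2/2}$. For the Student law, $F(k)$ and $-F'(k)$ are the same constant multiple of $k^{\alpha/2}\mathcal K_{\alpha/2}(k)$ and $k^{\alpha/2}\mathcal K_{\alpha/2-1}(k)$ respectively, where $\mathcal K$ is the modified Bessel function. Both are asymptotic to a positive constant times $k^{(\alpha-1)/2}e^{-k}$, which gives (9) because $\alpha>1$.

### E.1 Periodic Pairs with Prescribed Flux

Let $\mathcal W$ be the Banach algebra of real functions on $(\mathbb R/2\pi\mathbb Z)^3$ with absolutely summable Fourier coefficients. Its norm dominates the supremum norm. Write $\mathrm{av}$ for the mean over the torus, $\Pi\Phi=\Phi-\mathrm{av}\,\Phi$, and $\mathcal W_0=\Pi\mathcal W$.

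For a frequency $k>0$, put $K_k\Phi(s)=\mathrm E\,\Phi(s+kZ)$. This operator multiplies $e^{in\cdot s}$ by $F(k|n|)$. Define bounded bilinear maps

$$\mathcal L(\Gamma,\Phi)=\Phi\,K_k\Gamma-K_k(\Gamma\,K_k\Phi),\qquad J(\Gamma,\Phi)=\mathrm{av}\big(\Gamma\;\mathrm E[Z\,\Phi(\cdot+kZ)]\big).$$

The first takes values in $\mathcal W_0$, because $K_k$ is symmetric and preserves means. The second takes values in $\mathbb R^3$, and we call it the *flux*.

**Lemma E.1 (Local Solvability).** *For sufficiently large $k$, there is a smooth map $\Psi=(\Psi_1,\Psi_2)$ from a ball around $0$ in $\mathcal W_0\times\mathbb R^3$ into $\mathcal W\times\mathcal W$, bounded together with its first three derivatives, such that*

$$\mathcal L(\Psi(w,v))=w,\qquad J(\Psi(w,v))=v.$$

*Proof.* Put $q=F(k)$. Let $\mathcal Y\subset\mathcal W_0$ consist of the functions with no $\cos s_j$ component for $j=1,2,3$. For $(\chi,t,\eta)\in\mathcal Y\times\mathbb R^3\times\mathbb R^3$, set

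$$\Phi=\sum_j\cos s_j+\chi,\qquad\Gamma=1+\sum_j\frac{\eta_j}{q}\sin s_j+\sum_j\frac{2t_j}{q^2}\cos2s_j.$$

Consider the quadratic polynomial map

$$\mathcal F_k(\chi,t,\eta)=\Big(\mathcal L(\Gamma,\Phi),\ \frac{2q}{F'(k)}J(\Gamma,\Phi)\Big).$$

We compute its limit as $k\to\infty$, using $\mathcal L=\Pi\mathcal L$. First,

$$K_k\Gamma=1+\sum_j\eta_j\sin s_j+O\big(|t|\,F(2k)/q^2\big).$$

Next, the operator $\Phi\mapsto\Pi K_k(\Gamma K_k\Phi)$ on $\mathcal W_0$ has Fourier matrix

$$F(k|m|)\,F(k|n|)\,\widehat\Gamma(m-n),\qquad m,n\ne0.$$

Each column has at most 13 nonzero entries, of the following kinds.

- If $m=n$, the entry is at most $q^2$.
- If $m-n=\pm e_j$, its modulus is at most $q|\eta_j|$.
- If $m=-n=\pm e_j$, it equals $t_j$.
- In the other cases with $m-n=\pm2e_j$, its modulus is at most $|t_j|F(\sqrt2k)/q$.

By (9), this operator converges in norm to $\sum_jt_jS_j$. Here $S_j$ interchanges $e^{is_j}$ and $e^{-is_j}$ and annihilates every other character.

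For the flux, spherical symmetry gives

$$\mathrm E[Z\cos(s_j+kZ_j)]=F'(k)\,e_j\sin s_j,\qquad\mathrm E[Z\sin(2s_j+2kZ_j)]=-F'(2k)\,e_j\cos2s_j.$$

The images of all other Fourier components of $\Phi$ are orthogonal to $\Gamma$. If $\sigma_j$ is the coefficient of $\sin2s_j$ in $\chi$, then

$$\frac{2q}{F'(k)}J_j(\Gamma,\Phi)=\eta_j-2t_j\sigma_j\,\frac{F'(2k)}{qF'(k)}.$$

Thus the coefficients of $\mathcal F_k$ converge in norm to those of

$$\mathcal F_\infty(\chi,t,\eta)=\Big(\Pi\Big[\Big(1+\sum_j\eta_j\sin s_j\Big)\Phi\Big]-\sum_jt_jS_j\Phi,\ \ \eta\Big).$$

This map vanishes at $p_0=(0,(1,1,1),0)$. Its derivative $A$ at $p_0$ sends $(\chi,\tau,\eta)$ to

$$\Big(\Big(1-\sum_jS_j\Big)\chi-\sum_j\tau_j\cos s_j+\Pi\Big[\sum_{j,l}\eta_j\sin s_j\cos s_l\Big],\ \ \eta\Big).$$

On $\mathcal Y$, the operator $1-\sum_jS_j$ doubles each $\sin s_j$ and fixes the other components. The $\tau_j$ supply the three missing cosines. So $A$ is an isomorphism onto $\mathcal W_0\times\mathbb R^3$.

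For large $k$, the map $p\mapsto p-A^{-1}\mathcal F_k(p)$ therefore sends a small closed ball around $p_0$ into itself, with derivative of norm at most $1/2$. Its fixed point is a zero of $\mathcal F_k$ at which the derivative of $\mathcal F_k$ is invertible. The inverse function theorem, followed by a rescaling of $v$, gives $\Psi$. Shrinking the domain makes $\Psi$ and its first three derivatives bounded. ∎

Fix such a $k$ from now on.

### E.2 Slow Modulation

For $R\ge1$, let $\rho(x)=(R^2+|x|^2)^{1/2}$. All constants below are independent of $R$ and $x$. All $o(\cdot)$ terms are uniform in position as $R\to\infty$.

Suppose $x\mapsto\Gamma_x$ and $x\mapsto\Phi_x$ are twice continuously differentiable maps into $\mathcal W$, with

$$\|\nabla^j\Gamma_x\|\lesssim\rho^{-1-j},\qquad\|\nabla^j\Phi_x\|\lesssim\rho^{-j}\qquad(j=0,1,2).\tag{10}$$

Derivatives act on the subscript. Define $W_x\in\mathcal W$ by

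$$\begin{aligned}W_x(s)=\sum_j\mathrm E\Big[&Z_j\,\partial_j\Gamma_x(s+kZ)\,\big(\Phi_x(s)-\Phi_x(s+kZ+kZ')\big)\\&-(Z_j+Z_j')\,\Gamma_x(s+kZ)\,\partial_j\Phi_x(s+kZ+kZ')\Big].\end{aligned}$$

Because $\mathrm E|Z|<\infty$, this is a sum of bounded bilinear expressions in $(\nabla\Gamma_x,\Phi_x)$ and $(\Gamma_x,\nabla\Phi_x)$.

**Lemma E.2 (Two-Scale Expansion).** *Let $g(x)=\Gamma_x(kx)$ and $\varphi(x)=\Phi_x(kx)$. Then $K(g^2)\lesssim\rho^{-2}$, and*

$$L(g,\varphi)(x)=\mathcal L(\Gamma_x,\Phi_x)(kx)+W_x(kx)+o(\rho^{-2}),\tag{11}$$

$$\mathrm{av}\,W_x=-\operatorname{div}_xJ(\Gamma_x,\Phi_x).\tag{12}$$

*Proof.* Write $\rho=\rho(x)$. For $m=1,2$, splitting according to whether $|x+Z|\ge\rho$ gives

$$\begin{aligned}\mathrm E\big[\rho(x+Z)^{-m};\,|Z|>\rho/4\big]&\le\rho^{-m}\Pr[|Z|>\rho/4]+\sup_{|z|>\rho/4}f(z)\int_{|y|<\rho}\frac{dy}{|y|^m}\\&=o(\rho^{-m-1}).\end{aligned}\tag{13}$$

The function $\rho(\cdot)$ is 1-Lipschitz, so it is comparable to $\rho$ within distance $\rho/2$ of $x$. Together with (13) for $m=2$, this gives $K(g^2)\lesssim\rho^{-2}$.

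With $s=kx$, we have exactly

$$L(g,\varphi)(x)=\mathrm E\Big[\Gamma_{x+Z}(s+kZ)\,\big(\Phi_x(s)-\Phi_{x+Z+Z'}(s+kZ+kZ')\big)\Big].$$

Expand the integrand to first order in the subscripts only. The expectation of this Taylor polynomial is the sum of the first two terms on the right of (11). To bound the error, let $G=\{|Z|,|Z'|\le\rho/4\}$.

- On $G$, the remainder is $O(\rho^{-3}(|Z|+|Z'|)^2)$. It contributes $o(\rho^{-2})$, since $\mathrm E[|Z|^2;|Z|\le\rho]=o(\rho)$.
- Off $G$, the Taylor polynomial is $O(\rho^{-2}(|Z|+|Z'|))$. It contributes $o(\rho^{-2})$, since $|Z|$ is integrable.
- Off $G$, the integrand itself is $O(1/\rho(x+Z))$. The event $|Z|>\rho/4$ contributes $o(\rho^{-2})$ by (13). The rest contributes $O(\rho^{-1})\Pr[|Z'|>\rho/4]=o(\rho^{-2})$.

This proves (11).

For (12), average $W_x$ over $s$ and substitute $s\mapsto s-kZ$. Terms of the form $Z_j$ times a function of $Z'$ have mean zero. By the symmetry of $Z$, what remains is

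$$-\sum_j\big[J_j(\partial_j\Gamma_x,\Phi_x)+J_j(\Gamma_x,\partial_j\Phi_x)\big]=-\operatorname{div}_xJ(\Gamma_x,\Phi_x).\qquad∎$$

### E.3 Assembling the Estimator

**Prescribing the flux.** Fix $b>0$ so small that $(0,v)$ lies in the domain of $\Psi$ whenever $|v|\le2b$. Put

$$v_x=-\frac{b\,x}{\rho},\qquad\Gamma^0_x=\frac{\Psi_1(0,v_x)}{\rho},\qquad\Phi^0_x=\Psi_2(0,v_x).$$

These maps satisfy the bounds (10) for $j\le3$, and their flux is $-bx/\rho^2$. Let $W^0$ be the associated first-order term. By (12),

$$\mathrm{av}\,W_x^0=b\Big(\frac3{\rho^2}-\frac{2|x|^2}{\rho^4}\Big)\ge\frac b{\rho^2}.\tag{14}$$

This is the step that requires three dimensions.

**Cancelling the oscillation.** We have $\|\nabla^jW_x^0\|\lesssim\rho^{-2-j}$ for $j\le2$. Hence

$$w_x:=-\rho\,\Pi W_x^0$$

satisfies $\|\nabla^jw_x\|\lesssim\rho^{-1-j}$ for $j\le2$. For large $R$, every pair $(w_x,v_x)$ lies in the domain of $\Psi$. Define

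$$\Gamma_x=\frac{\Psi_1(w_x,v_x)}{\rho},\qquad\Phi_x=\Psi_2(w_x,v_x).$$

These maps satisfy (10). By Lemma E.1 and bilinearity,

$$\mathcal L(\Gamma_x,\Phi_x)=w_x/\rho=-\Pi W_x^0.$$

The derivative bounds on $\Psi$ also give, for $j=0,1$,

$$\|\nabla^j(\Gamma_x-\Gamma^0_x)\|\lesssim\rho^{-2-j},\qquad\|\nabla^j(\Phi_x-\Phi^0_x)\|\lesssim\rho^{-1-j}.$$

Consequently $\|W_x-W_x^0\|\lesssim\rho^{-3}$.

**Conclusion.** The functions $g(x)=\Gamma_x(kx)$ and $\varphi(x)=\Phi_x(kx)$ are bounded and continuous. For $R$ large enough, (11) and (14) give

$$L(g,\varphi)(x)=\mathrm{av}\,W_x^0+o(\rho^{-2})\ge\frac b{2\rho^2}\quad\text{for every }x.$$

In particular $g\not\equiv0$, so $K(g^2)>0$. Since $K(g^2)\lesssim\rho^{-2}$, inequality (6) holds for some $\varepsilon>0$. The estimator $K\varphi+\varepsilon g$ therefore has smaller risk than the posterior mean at every parameter value. ∎
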